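\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks

\begin{document}

\title{Convergence of Blockchain-Aided Wireless Federated Learning: A Short Proof and a Sharper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Client scheduling in wireless federated learning (FL) biases the global update. Li \emph{et al.} quantified this effect for their blockchain-aided algorithm DRC-BDFL through a non-convex convergence bound that depends on the participation rates of the clients. However, their derivation is long, and two of its steps do not hold as written. We give a short proof of the bound, with the printed constants and for every learning rate, under the hypotheses used in that derivation. A communication round is treated as one biased gradient step. Two moment estimates and one use of smoothness lead to a scalar quadratic inequality, which a sign check resolves. The resulting bound is sharper than the original and depends on the schedule only through the expected fraction of data that takes part in a round. Two-client examples show why the hypotheses left implicit in the original statement are needed.
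\end{abstract}

\begin{IEEEkeywords}
Federated learning, convergence analysis, participation rate, biased stochastic gradient descent, non-convex optimization.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a shared model by combining updates that clients compute on their own data~\cite{mcmahan}. Over a wireless network, only some of the clients can train in each round, and some train more often than others. Li \emph{et al.}~\cite{li} designed a resource allocation and client scheduling algorithm, DRC-BDFL, for a blockchain-aided system of this kind. Their main theoretical result~\cite[Lemma~1]{li} bounds the average squared gradient norm in terms of the participation rates of the clients.

However, the derivation in~\cite{li} takes eighteen numbered displays. It splits the error of a round into three terms and follows each of them through nested sums over clients and local iterations. It also has two gaps: (a) in Eq.~(39) there, the second moment of a scheduling indicator with mean $\beta_i$ is replaced by $\beta_i^2$, although it equals $\beta_i$; (b) between Eqs.~(52) and (53) there, the squared smoothness constant $L^2$ becomes $L$. Repairing these two lines changes the constants, so the printed bound needs a different argument.

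In this paper, we prove the printed bound without the three-term expansion. Our contributions are the following.
\begin{itemize}
\item We give a self-contained proof in five displays (Appendix~A). It needs no auxiliary lemma, no variance computation, and no condition on the learning rate.
\item The same proof yields a sharper bound, in which the number of clients does not appear.
\item We make explicit the hypotheses that the derivation in~\cite{li} relies on, and show by examples that the bound fails without them. As a separate complement, we show that the bound also holds for the models at the ends of the rounds.
\end{itemize}

\section{Related Work}
\subsection{Federated Learning with Client Scheduling}
Summing the smoothness inequality over the iterations is the standard way to analyze non-convex stochastic gradient descent (SGD)~\cite{ghadimi}. Stich~\cite{stich} and Yu \emph{et al.}~\cite{yu} controlled the drift of the local models by bounded second moments of the gradients. We use both ideas.

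For non-uniform participation, Perazzone \emph{et al.}~\cite{perazzone} obtained a bound of a similar shape to that of~\cite{li}. They divide each update by its selection probability, which removes the scheduling bias studied here. The work in~\cite{deng} derived convergence bounds for a scheduler with device-specific participation rates, and Wang and Ji~\cite{wangji} analyzed arbitrary participation under a gradient divergence condition. Like many analyses, for instance~\cite{wang26}, ours assigns a virtual local trajectory to each unscheduled client. We know of no derivation of the particular bound in~\cite[Lemma~1]{li} other than the original one.

\subsection{Gradient Methods with Biased Directions}
Treating an inexact direction as a gradient plus an error is classical~\cite{bertsekas}. The closest general result is due to Ajalloeian and Stich~\cite{ajalloeian}. For bias at most $\zeta$, variance at most $\sigma^2$, and step size $\gamma\le 1/L$, they bound the average squared gradient norm by the usual $\mathcal{O}(1/T)$ term plus $\zeta^2+\gamma L\sigma^2$.

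We adopt this viewpoint but do not use their result. Combined with our two moment estimates, it leaves a term of order $\gamma^2L^2$, which the bound of~\cite{li} cannot absorb when $L$ is large. We instead keep the bias unsquared until the rounds have been averaged, and then apply a sign check. This last step removes both the extra term and the restriction on the step size.

\section{System Model and Problem Formulation}
\subsection{Federated Learning}
There are $U$ clients. Client $i$ holds a dataset $D_i$ and has a loss $F_i:\mathbb{R}^d\to\mathbb{R}$. With $p_i=|D_i|/\sum_j|D_j|$, the global loss is $F=\sum_i p_iF_i$. Round $t$ starts from the global model $\w(t)$ and has three steps.

\textbf{(1) Client Scheduling}. The scheduler chooses indicators $\Gamma_i(t)\in\{0,1\}$, where $\Gamma_i(t)=1$ means that client $i$ trains. The indicators may be correlated across clients and rounds.

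\textbf{(2) Local Training}. Starting from $\w_i^0=\w(t)$, client $i$ takes $H$ steps with learning rate $\eta>0$:
\begin{equation}\label{local}
\w_i^{h+1}=\w_i^h-\eta\,\bg_i^h,\qquad h=0,\dots,H-1.
\end{equation}
Here $\bg_i^h=\bg_i(\w_i^h;\xi_i^h)$ is a stochastic gradient, and the mini-batch $\xi_i^h$ is independent of everything that precedes it, including the schedule. Exact gradients are a special case. We define~\eqref{local} for the unscheduled clients too, which does not affect the algorithm.

\textbf{(3) Global Update}. As in~\cite[Eq.~(38)]{li},
\begin{equation}\label{global}
\w(t+1)=\w(t)-\eta\sum_{i=1}^U p_i\Gamma_i(t)\sum_{h=0}^{H-1}\bg_i^h .
\end{equation}
Transmission, mining, and resource allocation enter the analysis only through the indicators.

\subsection{Problem Formulation}
Let $\beta_i\in[0,1]$ be the participation rate of client $i$, let $F^*=\inf F$, and for $T$ rounds put
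\begin{equation}
\Delta=\frac{2E[F(\w(1))-F^*]}{\eta HT}.
\end{equation}
The upper bound printed in~\cite[Lemma~1]{li} is
\begin{equation}\label{B}
\begin{aligned}
B={}&\Delta+2\eta LHG^2\sum_{i=1}^U\beta_ip_i\sum_{j=1}^U(1-\beta_j)p_j\\
&+\eta ULHG^2(\eta H+1)\sum_{i=1}^U\beta_i^2p_i^2\\
&+UG^2\sum_{i=1}^U(1-\beta_i)^2p_i^2,
\end{aligned}
\end{equation}
where $L$ and $G$ are the constants in Assumptions~1 and~2 below.

The quantity being bounded is printed there as the average of $E\|F(\w(t+1))\|^2$. This is a misprint, since adding a constant to $F$ changes it and leaves $B$ fixed. Summing~\cite[Eq.~(52)]{li} over $t$ shows that the intended quantity is the average of $E\|\nabla F(\w(t))\|^2$. Our task is to bound this average by $B$. We also treat the version that keeps the index $t+1$.

\section{Convergence Analysis}
\subsection{Assumptions}
\textit{Assumption 1:} Each $\nabla F_i$ is $L$-Lipschitz, with $L>0$. In particular, for all $\w,\w'$,
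\begin{equation}\label{smooth}
F(\w')\le F(\w)+\langle\nabla F(\w),\w'-\w\rangle+\tfrac L2\|\w'-\w\|^2 .
\end{equation}

\textit{Assumption 2:} For all $i$ and $\w$, we have $E[\bg_i(\w;\xi)]=\nabla F_i(\w)$ and $E\|\bg_i(\w;\xi)\|^2\le G^2$, where $G\ge0$.

\textit{Assumption 3:} $F^*>-\infty$.

\textit{Assumption 4:} For all $i$ and $t$, we have $E[\Gamma_i(t)\mid\w(t)]=\beta_i$.

These are the hypotheses on which the derivation in~\cite{li} rests. Its list of assumptions contains~\eqref{smooth}, the second-moment bound, and the lower bound on $F$. In addition, it uses the Lipschitz property of each $\nabla F_i$ in Eq.~(45), identifies the mean stochastic gradient with $\nabla F_i$ throughout, and invokes Assumption~4 just before Eq.~(40). As in~\cite{li}, Assumption~4 is the model of the scheduler and is not derived from its queue dynamics.

\subsection{Convergence Bound}
Let $b$ be the expected fraction of the data that takes part in a round, and set
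\begin{equation}
\begin{gathered}
b=\sum_{i=1}^Up_i\beta_i,\qquad c=1-b,\qquad \lambda=\eta LH,\\
R=G^2\big[c^2+\lambda b(1+c)\big].
\end{gathered}
\end{equation}

\textit{Theorem 1:} Under Assumptions 1--4, for every $\eta>0$ and all integers $H,T\ge1$, the iterates of~\eqref{global} satisfy
\begin{equation}\label{main}
\frac1T\sum_{t=1}^TE\|\nabla F(\w(t))\|^2\le\Delta+R\le B .
\end{equation}

\textit{Proof.} The proof is given in \textbf{Appendix A}.

\textbf{Theorem 1} contains~\cite[Lemma~1]{li} with its printed constants. The proof shows that the factor $\eta H+1$ in~\eqref{B} can be replaced by $1$, so the bound also holds if the factor $L$ lost in gap~(b) is restored. The term $\Delta$ is $\mathcal{O}(1/T)$, whereas $R$ does not decrease with $T$.

The next statement covers the index $t+1$. It is not used for Theorem~1, and the derivation in~\cite{li} does not address the shift.

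\textit{Proposition 1:} Under the same hypotheses, \eqref{main} also holds with $\w(t+1)$ in place of $\w(t)$.

\textit{Proof.} The proof is given in \textbf{Appendix B}.

\section{Examples}
This section shows that the setting above cannot be relaxed to a literal reading of~\cite{li}. No proof depends on it. We take $d=1$, $U=2$, $p_1=p_2=1/2$, and exact gradients. Let $\ell(w)=\log\cosh w$, so that $\ell'=\tanh$ is $1$-Lipschitz and bounded by $1$.

\subsection{Smoothness of the Global Loss Alone}
Let $\beta_1=\beta_2=1$, $H=2$, $\eta=0.01$, and $w(1)=w_0$, where $\tanh w_0=1/2$. Choose a smooth $\psi$ with $|\psi'|\le2$, $\psi'(w_0)=1/2$, and $\psi'(w_0-\eta)=-1-\tanh(w_0-\eta)$. Put $F_1=\ell+\psi$ and $F_2=\ell-\psi$. Then $F=\ell$ satisfies~\eqref{smooth} with $L=1$, and we may take $G=3$.

Client 1 steps to $w_0-\eta$ and back, and client 2 does not move. The left side of~\eqref{main} is therefore $1/4$, while $B\to18\eta(2\eta+1)<0.19$ as $T\to\infty$. Hence~\eqref{smooth} alone cannot replace Assumption~1.

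\subsection{Normalized Aggregation}
The system description in~\cite[Eq.~(3)]{li} normalizes the weights over the scheduled clients, unlike the recursion~\eqref{global} analyzed there. The bound is false for the normalized rule.

To see this, let $H=1$, $\eta=0.001$, $F_1(w)=-5w/8$, and $F_2=\ell$. Then $L=G=1$ and $F$ is bounded below. Schedule client 1 always, and client 2 independently with probability $3/4$. Under the normalized rule, the increments of $w(t)$ are bounded and have conditional mean $\eta(25-24\tanh w(t))/64\ge\eta/64$. By the strong law for bounded martingale differences, $w(t)\to\infty$ almost surely, so $F'(w(t))\to3/16$. The left side of~\eqref{main} thus tends to $9/256>0.035$, while $B\to1/32+\eta+25\eta^2/32<0.033$.

\subsection{Participation Rates}
Let $H=1$, $F_1=0$, $F_2=\ell$, $L=G=1$, and $w(1)\ne0$. Schedule client 1 always, and leave out client 2 in the first $T$ rounds. The left side of~\eqref{main} is then $\frac14\tanh^2w(1)$.

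If client 2 trains in all later rounds, both long-run participation rates equal $1$. These rates give $B=\ell(w(1))/(\eta T)+\eta(\eta+1)$, which is below the left side for small $\eta$ and large $T$. Hence long-run rates cannot replace Assumption~4.

If client 2 never trains, Assumptions 1--4 hold with $c=1/2$. For large $w(1)$, the left side is arbitrarily close to $c^2G^2$, whatever $\eta$ and $T$ are. Hence the term $c^2G^2$ in $R$ cannot be given a smaller coefficient, and the gradient need not tend to zero.

\section{Conclusion}
We have proved the convergence bound of~\cite{li}, with its printed constants, from two moment estimates and a scalar inequality. The argument has also given a sharper bound and has made the required hypotheses explicit. A natural next problem is a finite-time bound for the normalized aggregation rule under a queue-based scheduler. By Section~V, such a bound must differ from~\eqref{B}.

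\appendices
\section{Proof of Theorem 1}
By Assumption~2 and Jensen's inequality, $\|\nabla F_i\|\le G$, and so $\|\nabla F\|\le G$. We may assume $\Delta<\infty$, and then all expectations below are finite.

Fix a round $t$, write $\w=\w(t)$, and let $E_t$ denote expectation given $\w$. Put $\bu_i=\frac1H\sum_{h<H}\bg_i^h$ and $\bv=\sum_ip_i\Gamma_i(t)\bu_i$, so that $\w(t+1)=\w-\eta H\bv$. Given $\w$, the indicator $\Gamma_i(t)$ is independent of $\bu_i$. Convexity of $\|\cdot\|^2$ therefore gives
\begin{equation}\label{moment}
E_t\|\bv\|^2\le\sum_ip_i\beta_iE_t\|\bu_i\|^2\le bG^2 .
\end{equation}

By~\eqref{local}, $E_t\|\w_i^h-\w\|\le\eta hG$. Since $E_t\bg_i^h=E_t\nabla F_i(\w_i^h)$, Assumption~1 gives $\|\nabla F_i(\w)-E_t\bu_i\|\le\frac1H\sum_{h<H}L\eta hG\le\lambda G/2$. Hence
\begin{equation}\label{bias}
\begin{aligned}
\|\nabla F(\w)-E_t\bv\|&\le\sum_ip_i\|\nabla F_i(\w)-\beta_iE_t\bu_i\|\\
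&\le\sum_ip_i\big[(1-\beta_i)G+\beta_i\lambda G/2\big]\\
&=(c+\lambda b/2)G .
\end{aligned}
\end{equation}

Applying~\eqref{smooth}, and then~\eqref{moment} and~\eqref{bias}, we get
\begin{equation}\label{descent}
\begin{aligned}
&\tfrac{2}{\eta H}\big[F(\w)-E_tF(\w(t+1))\big]\\
&\ge2\langle\nabla F(\w),E_t\bv\rangle-\lambda E_t\|\bv\|^2\\
&\ge2\|\nabla F(\w)\|^2-(2c+\lambda b)G\|\nabla F(\w)\|-\lambda bG^2 .
\end{aligned}
\end{equation}

Let $a^2$ be the left side of~\eqref{main}, where $0\le a\le G$. Take expectations in~\eqref{descent} and average over $t$. The first line telescopes to at most $\Delta$, and $\frac1T\sum_tE\|\nabla F(\w(t))\|\le a$ by the Cauchy--Schwarz inequality. With $r=a-cG$, this gives
\begin{equation}\label{scalar}
\begin{aligned}
a^2&\le\Delta+\lambda bG^2+(2c+\lambda b)Ga-a^2\\
&=\Delta+R-r(r-\lambda bG).
\end{aligned}
\end{equation}
If $r\ge\lambda bG$, then~\eqref{scalar} shows that $a^2\le\Delta+R$. If $r<\lambda bG$, then $0\le a+cG\le(1+c)G$ gives directly
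\begin{equation}
a^2=c^2G^2+r(a+cG)\le c^2G^2+\lambda b(1+c)G^2=R .
\end{equation}

Finally, $1+c=2c+b$, so $R=G^2(2\lambda bc+\lambda b^2+c^2)$. The Cauchy--Schwarz inequality gives $b^2\le U\sum_i\beta_i^2p_i^2$ and $c^2\le U\sum_i(1-\beta_i)^2p_i^2$. Comparing with~\eqref{B} term by term, we obtain $\Delta+R\le B$. \hfill$\blacksquare$

\section{Proof of Proposition 1}
We keep the notation of Appendix~A. Since $R=G^2[c^2+\lambda(1-c^2)]$, the case $\lambda\ge1$ follows from $\|\nabla F\|^2\le G^2\le R$. Let $\lambda<1$. To shift the index, we prove a bound for each single round by the descent argument of~\cite{ajalloeian}, with a refined variance estimate. Write $\Var_t(X)=E_t\|X-E_tX\|^2$, and put $s=H^{-1/2}$ and $q=(1-s^2)/2$. Then $\frac1H\sum_{h<H}L\eta hG=\lambda qG$, so~\eqref{bias} holds with $\lambda bq$ in place of $\lambda b/2$.

The vector $\bu_i-\nabla F_i(\w)$ is a sum of two averages over $h$. The first is that of the orthogonal martingale differences $\bg_i^h-\nabla F_i(\w_i^h)$, and its conditional root mean square is at most $sG$. The second is that of $\nabla F_i(\w_i^h)-\nabla F_i(\w)$, and its conditional root mean square is at most $\lambda qG\le qG$ by Minkowski's inequality. Since $(s+q)^2+q^2=1-q(1-s)^2\le1$, we have $\Var_t(\bu_i)\le(1-q^2)G^2$. By convexity and independence,
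\begin{equation}
\begin{aligned}
\Var_t(\bv)&\le\sum_ip_i\big[\beta_i(1-\beta_i)E_t\|\bu_i\|^2+\beta_i^2\Var_t(\bu_i)\big]\\
&\le G^2\sum_ip_i(\beta_i-q^2\beta_i^2)\le G^2(b-q^2b^2).
\end{aligned}
\end{equation}

Since $\lambda<1$, the first inequality in~\eqref{descent} now gives
\begin{equation}\label{round}
\begin{aligned}
&\tfrac{2}{\eta H}\big[F(\w)-E_tF(\w(t+1))\big]\\
&\ge\|\nabla F(\w)\|^2-\|\nabla F(\w)-E_t\bv\|^2-\lambda\Var_t(\bv)\\
&\ge\|\nabla F(\w)\|^2-G^2\big[(c+\lambda bq)^2+\lambda(b-q^2b^2)\big]\\
&\ge\|\nabla F(\w)\|^2-R,
\end{aligned}
\end{equation}
where the last step uses $2q\le1$ and $\lambda^2\le\lambda$.

At any point $\w$, taking $\w'=\w-\eta H\nabla F(\w)$ in~\eqref{smooth} gives $\|\nabla F(\w)\|^2\le\frac2{\eta H}[F(\w)-F^*]$. Apply this at $\w(T+1)$, add~\eqref{round} for $t=1,\dots,T$, and take expectations:
\begin{equation}
\sum_{t=1}^{T+1}E\|\nabla F(\w(t))\|^2\le T(\Delta+R).
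\end{equation}
Dropping the term $t=1$ and dividing by $T$ proves the claim. \hfill$\blacksquare$

\end{document}
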